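\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newenvironment{proof}{\noindent {\bf Proof }}{\hfill $\bullet$ \vspace{0.25cm}}
\def\one{{\bf 1}}
\def\E{{\mathbb E}}
\def\LL{{\mathcal L}}
\def\II{{\mathcal I}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{\indent Proposition}
\newtheorem{lem}{\indent Lemma}
\newtheorem{ex}{\indent Example}

\begin{document}

\title{The optimal power of the external stimulus in the uniqueness condition for infinite systems of spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yaginuma introduced an infinite system of neurons with integer potentials and a Poisson external stimulus, and gave a sufficient condition for uniqueness of its invariant law. In that condition the spiking rate at threshold $k$ is discounted by $\rho^k$, where $\rho$ is the share of the stimulus in the rates of the neuron. We determine how far the power $k$ can be lowered. If every neuron has a single firing threshold and possibly a leak, then $\rho^k$ can be replaced by $\sqrt\rho/5$, whatever the thresholds are. Our main result is an example showing that this is optimal in that class, up to a power of $|\log\rho|$. It is a feedforward network with bounded degrees and thresholds, whose rates decrease geometrically upstream. It has more than one invariant law, and its finite truncations do not converge. For unrestricted spiking rates we show that the optimal power is $1$, with constants depending on $k$.
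\end{abstract}

\section{Introduction}\label{intro}

A neuron accumulates the spikes it receives, and loses its potential when it fires. Part of its input comes from the network and part from an external stimulus. The first part transmits information between neurons, while the second is noise and erases it. It is natural to ask how much stimulus guarantees that an infinite network has a single stationary regime, which can be approximated with finitely many neurons.

Yaginuma \cite{Y} studied this question for a continuous time model derived from that of Galves and L\"ocherbach \cite{GL}. The condition in \cite{Y} compares the maximal synaptic input rate of a neuron with the rate of the spikes that the stimulus alone would force. A spike at threshold $k$ is forced by $k$ consecutive stimuli, so the condition contains a factor $\rho^k$. This factor is extremely small when the stimulus is weak or the threshold is high.

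Sufficient conditions for related models were obtained by perfect simulation in \cite{GL}, by Hodara and L\"ocherbach \cite{HL}, and recently by Gon\c{c}alves and Mauffret \cite{GM}. They require the interaction to be small compared with spontaneous spiking or with the decay of the memory. In the opposite direction, Ferrari, Galves, Grigorescu and L\"ocherbach \cite{FGGL} proved a phase transition for leaky neurons with threshold one. Their model has no stimulus, and one of its two phases is the absorbing configuration. These results do not say what dependence on $\rho$ is needed in \cite{Y}.

We find the best power of $\rho$. For leaky neurons with one firing threshold it is $1/2$. Thus, when the stimulus is weak, the synaptic input rate may be of the order of the geometric mean of the stimulus rate and the maximal reset rate. The main work is to show that one cannot go further. We construct a network that misses this condition only by a logarithmic factor and still carries one bit from infinity, although each of its neurons is much faster than all its presynaptic neurons together. For arbitrary spiking rates the best power is $1$.

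The positive results use a contraction argument of Dobrushin type (see \cite{Li}). It is combined with a variant of the classical coupling of two random walks on a cycle (see \cite{LP}). The example is a tree of noisy NOR gates. The stability of such trees is a known idea from reliable computation \cite{vN,EP}, and the use of neurons as coincidence detectors is also classical \cite{A}. The new point is to build the gate from neurons whose input is so weak.

Section \ref{definition} contains the model and the three theorems. In Section \ref{constructions} we construct the coupling and the network. Theorems \ref{T1} and \ref{T3} are proved in Section \ref{proof13}, and Theorem \ref{T2} in Section \ref{proof2}. No result of \cite{Y} is used.

\section{Definition and results}\label{definition}

We recall the model of \cite{Y}. Let $\II$ be countable and $S=\{0,1,\dots\}^{\II}$. A \textit{network} is given by rates $\lambda_i(k)\ge0$, $k\ge0$, and sets $V^k_{i\to\cdot}\subset\II\setminus\{i\}$, $k\ge1$. The map $\pi_i^0:S\to S$ adds one to $\xi(i)$. For $k\ge1$, the map $\pi^k_i$ does nothing if $\xi(i)<k$. Otherwise it sets $\xi(i)$ to zero and adds one to $\xi(j)$ for each $j\in V^k_{i\to\cdot}$. The process $(\xi_t)$ has generator
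\[
\LL f(\xi)=\sum_{i\in\II}\sum_{k\ge0}\lambda_i(k)\,[f(\pi_i^k(\xi))-f(\xi)].
\]
The system $(\xi^{[F]}_t)$ on a subset $F\subset\II$ is obtained by freezing all potentials outside $F$ at zero. Write $V^k_{\cdot\to i}=\{j:i\in V^k_{j\to\cdot}\}$ and
\[
a_i=\lambda_i(0),\quad G_i=\sum_{k\ge1}\lambda_i(k),\quad
B_i=\sum_{k\ge1}\sum_{j\in V^k_{\cdot\to i}}\lambda_j(k),\quad
\rho_i=\frac{a_i}{a_i+G_i}.
\]
All networks in this paper are required to satisfy
\begin{equation}\label{standing}
a_i>0,\quad G_i>0\quad\hbox{for all } i,\qquad \Lambda:=\sup_{i}\,(a_i+G_i+B_i)<\infty .
\end{equation}
Theorems 1 and 2 of \cite{Y} state that the stationary process is unique, and bound the error made by restricting it to a finite set, under the condition
\begin{equation}\label{Ycond}
B_i\le\sum_{k\ge1}\lambda_i(k)\,\rho_i^{\,k}\qquad\hbox{for all } i\in\II .
\end{equation}

In a \textit{leaky threshold network}, each neuron $i$ has a threshold $K_i\ge1$ and a firing rate $\Gamma_i=\lambda_i(K_i)>0$. If $K_i\ge2$, it also has a leak rate $\gamma_i=\lambda_i(1)\ge0$, and $V^1_{i\to\cdot}=\emptyset$. If $K_i=1$, we put $\gamma_i=0$. All other rates with $k\ge1$ vanish, so $G_i=\Gamma_i+\gamma_i$. As in \cite{FGGL}, a leak erases the potential and sends no spike.

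For such a network, let $(X_n)$ be the Markov chain on $\II$ that moves from $i$ to $j$ with probability $\Gamma_j/B_i$ if $i\in V^{K_j}_{j\to\cdot}$, and stays at $i$ if $B_i=0$. Let $R_F=\inf\{n\ge0:X_n\notin F\}$.

\begin{theo}\label{T1}
Consider a leaky threshold network such that
\begin{equation}\label{sqrtcond}
B_i\le\frac15\sum_{k\ge1}\lambda_i(k)\,\rho_i^{1/2}\qquad\hbox{for all } i\in\II .
\end{equation}
Then it has a unique invariant law. For every finite $F$, this law can be coupled with any invariant law of the system on $F$ so that
\begin{equation}\label{finitebound}
P\big(\xi(i)\neq\xi^{[F]}(i)\big)\le C_i\,\E_i\big[(16/19)^{R_F}\big],\qquad i\in F,
\end{equation}
where $C_i$ does not depend on $F$. The right side tends to $0$ as $F\uparrow\II$.
\end{theo}

At a neuron with $\rho_i\le1/25$, condition (\ref{Ycond}) implies (\ref{sqrtcond}). The constant $1/5$ is not optimized, and for larger $\rho_i$ this implication may fail.

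\begin{ex}
Suppose that every neuron has threshold $20$, no leak, and $\rho_i=1/100$. Then (\ref{Ycond}) requires $B_i\le10^{-40}\,\Gamma_i$, while (\ref{sqrtcond}) requires $B_i\le\Gamma_i/50$.
\end{ex}

Our main result shows that both conclusions of Theorem \ref{T1} can fail when (\ref{sqrtcond}) is relaxed by a logarithmic factor.

\begin{theo}\label{T2}
For every $\varepsilon\in(0,1/2)$ there is a leaky threshold network, with no directed cycle and with bounded degrees and thresholds, that has the following properties.
\begin{enumerate}
\item For all $i\in\II$,
\begin{equation}\label{logcond}
B_i\le\varepsilon\sum_{k\ge1}\lambda_i(k)\,\rho_i^{1/2}\,|\log\rho_i|^{200}.
\end{equation}
\item There are a neuron $o$ and finite sets $F_n\uparrow\II$ such that, under the unique invariant law of the system on $F_n$, the probability of $\{\xi^{[F_n]}(o)=0\}$ is at least $1-\varepsilon$ for even $n$ and at most $\varepsilon$ for odd $n$.
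\item The infinite system has at least two invariant laws.
\end{enumerate}
\end{theo}

For $\beta<1/2$, the function $\rho^{1/2-\beta}|\log\rho|^{200}$ is bounded on $(0,1)$. Hence the factor $\rho_i^{1/2}/5$ in (\ref{sqrtcond}) cannot be replaced by $c\rho_i^\beta$, for any $\beta<1/2$ and any $c>0$. As in Example 1 of \cite{Y}, the neurons of our network are faster than their presynaptic neurons, and the rates are not bounded away from zero.

The last theorem gives the optimal power when the rates are unrestricted. In particular, Theorem \ref{T1} does not extend to all networks.

\begin{theo}\label{T3}
\begin{enumerate}
\item There are constants $c_k>0$ such that every network satisfying $B_i\le\sum_{k\ge1}c_k\lambda_i(k)\rho_i$ for all $i$ has a unique invariant law.
\item For every $\beta\in[0,1)$ and $\varepsilon>0$, there is a network with at least two invariant laws that satisfies $B_i\le\varepsilon\lambda_i(3)\rho_i^\beta$ for all $i$. Its rates do not depend on $i$ and vanish for $k\ge4$.
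\end{enumerate}
\end{theo}

Our uniqueness proofs use couplings, and we do not construct a perfect simulation algorithm. We do not know whether a logarithmic factor is needed in (\ref{logcond}), nor whether $1/2$ remains optimal when leaks are forbidden.

\section{Constructions}\label{constructions}

\subsection{The coupled process}

Attach to each pair $(i,k)$ an independent Poisson clock of rate $\lambda_i(k)$, and apply $\pi_i^k$ when it rings. Fix $F\subset\II$, possibly $F=\II$. In the \textit{coupled process} $(\xi_t,\eta_t)$, the first component is the whole system and the second is the system on $F$. They use the same clocks, with one exception: while $\xi(i)\ne\eta(i)$, the stimuli of $\eta(i)$ come from a second independent clock of rate $a_i$.

\begin{prop}\label{P1}
\begin{enumerate}
\item These processes are well defined. Each component has an invariant law, and any invariant laws of the two components are the marginals of an invariant law of the coupled process.
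\item If $F_n\uparrow\II$, any sequence of invariant laws of the systems on $F_n$ is tight, and its limit points are invariant for the whole system.
\item A finite network with no directed cycle and with $\lambda_i(1)>0$ for all $i$ has a unique invariant law. In its stationary process, disjoint sets of neurons that receive no synaptic input from outside themselves evolve independently.
\end{enumerate}
\end{prop}

\begin{proof}
Explore backwards in time the set of neurons whose potentials are needed to compute finitely many coordinates at time $t$. Each member adds a new member at rate at most $\Lambda$. The set is dominated by a Yule process, so it stays finite on $[0,t]$. This defines the processes. It also shows that, for a bounded cylinder function $f$, the function $P_tf$ is continuous and is the uniform limit of $P_t^{[F_n]}f$, where $P_t$ and $P_t^{[F_n]}$ are the semigroups. Continuity holds for the coupled semigroup as well.

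Given $i$, choose $k\ge1$ with $\lambda_i(k)>0$. Just after a ring of $(i,k)$ the potential of $i$ is less than $k$, and it increases at rate at most $\Lambda$. So, outside an event of probability $e^{-\lambda_i(k)t}$, the potential at time $t$ is dominated by $k$ plus a geometric variable. This is uniform in $F$ and in the initial state, which gives tightness. Limits of time averages now give part 1, and the uniform convergence of the semigroups gives part 2.

For part 3, let the clocks $(i,1)$ ring once each, in an order compatible with the graph, and let no other clock ring. This leads from any state to the zero configuration, so the invariant law is unique. The same applies to the union of the given sets, for which the product of their invariant laws is invariant.
\end{proof}

Under an invariant law of the coupled process, put
\begin{equation}\label{ri}
r_i=\sum_{k\ge1}\sum_{j\in V^k_{\cdot\to i}}\lambda_j(k)\,
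P\big(\hbox{exactly one of }\xi(j),\eta(j)\hbox{ is}\ge k\big).
\end{equation}
For $i\in F$ this is the mean rate of \textit{one-sided inputs}, that is, of spikes that reach $i$ in only one component. Only these can separate $\xi(i)$ from $\eta(i)$. By stationarity,
\begin{equation}\label{merge}
\hbox{the two potentials of $i$ merge at mean rate at most } r_i .
\end{equation}

\subsection{The network of Theorem \ref{T2}}\label{network}

Let $L$ be a large multiple of $4$, and put
\[
N=2^{L/4},\quad T=L^{17},\quad J=L^{37},\quad K=L^{57},\quad H=L^{94}N^2,\quad \tau=KL/N .
\]
All estimates for this network are for $L$ large enough, and implicit constants are absolute. A \textit{module} consists of the following five layers.

\begin{center}
\begin{tabular}{lccccc}
layer & neurons & threshold & stimulus & leak & firing\\
\hline
source & $1$ & $1$ & $L^{-36}$ & $0$ & $L^{-36}$\\
relays & $L$ & $1$ & $L^{-56}$ & $0$ & $L^{-4}$\\
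tickers & $N$ & $L$ & $L^{-5}$ & $L^{-5}$ & $1$\\
counters & $2L$ & $K$ & $L^{-56}$ & $L^{-15}$ & $L^2H$\\
detector & $1$ & $2L$ & $H$ & $H$ & $L^7H$\\
\hline
\end{tabular}
\end{center}

Each neuron of the first four layers sends its spikes to the whole next layer of its module. We call $L$ of the counters \textit{exposed} and the other $L$ \textit{sheltered}. A \textit{stage} is a disjoint union of $J$ modules, and its \textit{output} is the set of spike times of its detectors.

Place a stage at each vertex of the infinite rooted binary tree, and multiply all the rates at depth $n$ by $\tau^n$. Each detector sends its spikes to all the exposed counters of the parent stage, if there is one. The \textit{input} of a stage is thus the union of the outputs of its two children. Let $F_n$ consist of the stages of depth at most $n$, and let $o$ be an exposed counter of the root stage.

When we study a stage, we use the time unit in which its rates are those of the table. In this unit the firing clocks of the detectors of its children have total rate
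\[
B^*=2\tau JL^7H=2L^{196}N .
\]

Informally, a stage emits spikes if and only if it receives none. Between two spikes of a source, the leaks bring the counters of its module to zero. A spike of the source releases a burst of the order of $N$ ticker spikes, which the counters count modulo $K$. Without input, all $2L$ counters fire together and trigger the detector. A single input spike puts the exposed counters out of step with the sheltered ones for the rest of the burst. Up to powers of $L$, a counter needs firing rate $N^2$ in order to miss no spike, it tolerates stimulus rate $1$, and its maximal input rate is $N$. This is the origin of the square root.

\begin{prop}\label{P2}
Given $\varepsilon>0$, the network satisfies (\ref{standing}) and (\ref{logcond}) for $L$ large enough. It has no directed cycle, and its degrees and thresholds are bounded.
\end{prop}

\begin{proof}
Since $\tau<1$, only (\ref{logcond}) needs to be checked. This condition does not depend on the time unit. Sources have $B_i=0$. Every other neuron has $\rho_i\le L^{-5}$, so that $|\log\rho_i|\ge1$ and $\sqrt{\rho_i}\,G_i\ge\sqrt{a_i\Gamma_i/2}$. The values to be compared are as follows.
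\[
\begin{array}{c|ccccc}
 & \hbox{relay} & \hbox{ticker} & \hbox{sheltered} & \hbox{detector} & \hbox{exposed}\\
\hline
B_i & L^{-36} & L^{-3} & N & 2L^3H & N+B^*\\
\sqrt{a_i\Gamma_i} & L^{-30} & L^{-5/2} & L^{20}N & L^{7/2}H & L^{20}N
\end{array}
\]
In the first four cases $B_i/(\sqrt{\rho_i}\,G_i)=O(L^{-1/2})$. For an exposed counter this ratio is $O(L^{176})$, while $\rho_i\le N^{-2}$ gives $|\log\rho_i|\ge L/3$.
\end{proof}

\section{Proof of Theorems \ref{T1} and \ref{T3}}\label{proof13}

\subsection{Proof of Theorem \ref{T1}}

We work under an invariant law of the coupled process, with $F$ finite or $F=\II$. Let $p_j$ be the probability that exactly one of $\xi(j),\eta(j)$ is at least $K_j$. Then (\ref{ri}) reads $r_i=B_i\,\E_i[p_{X_1}]$.

Fix $i\in F$ and drop it from the notation. In this subsection $K$ stands for $K_i$. Put
\[
x=\xi(i)\wedge K,\quad y=\eta(i)\wedge K,\quad D=|x-y|,\quad h=a/\Gamma,\quad \kappa=1+B/a .
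\]
Let $A=\{x\ne y,\ x\vee y<K\}$ and $A'=\{x\neq y,\ x\vee y=K\}$. Then $P(A')=p$, and we write $q=P(A)$. We apply to two functions the fact that a bounded cylinder function has mean drift zero.

The first function is $g(D)=D(K+h-D)$. The term $h$ compensates for the stimuli that are lost while a neuron waits at its threshold. The contributions to the drift are the following.
\begin{itemize}
\item On $\{x=y\}$, only a one-sided input can change $D$.
\item On $A$, the two independent stimuli contribute $a[g(D+1)+g(D-1)-2g(D)]=-2a$. The firing clock and the inputs common to both components leave $D$ unchanged. The leak does not increase $g$.
\item On $A'$, a stimulus of the lower potential sends $D$ to $D-1$, and the firing clock sends $D$ to $K-D$. Together they contribute
\[
a(2D-1-K-h)+\Gamma h(K-2D)=-a(1+h).
\]
The leak contributes $-\gamma g(D)\le-\gamma h$. A common input changes $g$ by $2D-1-K-h\le K$, and these inputs have rate at most $B$.
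\item In any state, a one-sided input increases $g$ by at most $K+h-1$.
\end{itemize}
Therefore
\begin{equation}\label{drift1}
a(2q+p)+(a+\gamma)hp\le BKp+(K+h-1)r .
\end{equation}

The second function is $(x+y)\one\{x\ne y\}$. Stimuli and common inputs contribute at most $2(a+B)$ to its drift on $A$, and at most $a+B$ on $A'$. The firing and leak clocks never increase it, and on $A'$ each of them decreases it by at least $K$. A one-sided input increases it by at most $2K$. Therefore
\begin{equation}\label{drift2}
KGp\le\kappa a(2q+p)+2Kr .
\end{equation}

We insert (\ref{drift1}) into (\ref{drift2}) and use $(a+\gamma)h=\Gamma h^2+\gamma h\ge G(h-1)^+$. This gives
\[
\big[K(G-\kappa B)+\kappa G(h-1)^+\big]\,p\le\big[K(\kappa+2)+\kappa(h-1)^+\big]\,r .
\]
Since $\rho\le\min(1,a/G)$, condition (\ref{sqrtcond}) implies $B\le G/5$ and $B^2/a\le G/25$. Hence $G-\kappa B\ge19G/25$ and $(\kappa+2)B\le16G/25$. Comparing the two brackets term by term, we get
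\[
p\le\frac{\kappa+2}{G-\kappa B}\,r\le\theta\,\E_i[p_{X_1}],\qquad\theta=\frac{16}{19}.
\]
This holds at every $i\in F$, and $p_j\le1$ everywhere. Iterating, we obtain $p_j\le\E_j[\theta^{R_F}]$ for all $j$, with $\theta^\infty=0$. Thus $r_i\le B_i\E_i[\theta^{R_F-1}]$ for $i\in F$.

It remains to pass from $r$ to the potentials. We have bounded $p$ by a multiple of $r$, and (\ref{drift1}) then does the same for $q$. On the event $\{x=y=K,\ \xi(i)\ne\eta(i)\}$ the potentials merge at rate at least $\Gamma$, so by (\ref{merge}) this event has probability at most $r/\Gamma$. The three constants do not depend on $F$, and (\ref{finitebound}) follows.

As $F\uparrow\II$ we have $R_F\to\infty$ almost surely, so the bound tends to zero. For $F=\II$ we have $R_F=\infty$, so any two invariant laws coincide. Existence is given by Proposition \ref{P1}.

\subsection{Proof of Theorem \ref{T3}}

\noindent\textbf{Part 1.} Put $n_k=k^2+k+2$, $M_k=n_k4^{n_k}$ and $c_k=2^{-k}/(8M_k)$. Couple two invariant laws by Proposition \ref{P1}, and let $u_j=P(\xi(j)\ne\eta(j))$. Fix $i$ and drop it from the notation. Since $\lambda(k)\rho\le\min(a,\lambda(k))$, there is $k\ge1$ such that
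\[
\mu:=\min(a,\lambda(k))>0\qquad\hbox{and}\qquad B\le\mu/(8M_k).
\]

Suppose that the two potentials of $i$ are $x<y$, and let $\phi(y)=\sum_{l=1}^y\lambda(l)$. A \textit{step} is a ring of one of the two stimulus clocks, of a presynaptic clock, or of a clock $(i,l)$ with $1\le l\le y$. We call the last kind a \textit{reset}. Steps occur at a rate between $2a$ and $3a+\phi(y)$. The next step is \textit{favourable} in the following cases.
\begin{itemize}
\item $x<k$, and it is a reset or a stimulus of the lower potential. This has probability at least $1/3$.
\item $x\ge k$, $\phi(y)>a$, and it is a reset. This has probability at least $1/4$.
\item $x\ge k$, $\phi(y)\le a$, and it is a ring of $(i,k)$. This has probability at least $\mu/(4a)$, and it merges the potentials.
\end{itemize}
A reset either merges the potentials or replaces $(x,y)$ by $(0,x)$. Consider consecutive favourable steps without a merger. After at most one of them $x\le k$. Within $k+1$ more there is a reset, after which $y\le k$. From then on $y$ decreases at least once in every $k$ steps. So $n_k$ favourable steps force a merger.

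The third case ends the sequence, so it occurs at most once. From any state, a merger therefore occurs within $n_k$ steps with probability at least $4^{-n_k}\mu/a$. Each step has mean duration at most $1/a$, so the mean time to merge is at most $M_k/\mu$. With $t=2M_k/\mu$, Markov's inequality and (\ref{merge}) give $u_i/2\le t\,r_i\le tB\sup_ju_j$. Hence $u_i\le\frac12\sup_ju_j$ for every $i$, and all the $u_i$ vanish.

\medskip
\noindent\textbf{Part 2.} Take the rooted tree in which every neuron has $d$ children. Let
\[
\lambda_i(0)=1/100,\qquad\lambda_i(1)=1,\qquad\lambda_i(2)=10/d,\qquad\lambda_i(3)=d,
\]
and let the other rates vanish. The set $V^2_{i\to\cdot}$ consists of the parent of $i$, if there is one, and the other sets are empty. Then $B_i=10$, while $\lambda_i(3)\rho_i^\beta\to\infty$ as $d\to\infty$. So the required inequality holds for large $d$.

Consider the stationary system on the tree cut at a finite depth. By Proposition \ref{P1}, the children of a neuron $i$ evolve independently and with the same law. Let $z$ be the probability that a given child has potential at least $2$. We claim that, uniformly in the depth,
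\begin{equation}\label{Psi}
P(\xi(i)\ge2)=\Psi\Big(\frac1{100}+10z\Big)+O(1/d),
\end{equation}
where $\Psi(u)=s^2/(1+s+s^2)$ with $s=u/(1+u)$.

The time $t$ since the last ring of $(i,1)$ is a standard exponential variable. Given $t$, the number of spikes sent by one child in that period has mean $10zt/d$ and is dominated by a Poisson variable of mean $10t/d$. By Le Cam's inequality, a sum of independent Bernoulli variables with means $b_j$ is within $\sum_jb_j^2$ of the Poisson law with the same mean, in total variation. So the total number of these spikes is within $O(t^2/d)$ of the Poisson law of mean $10zt$. Adding the stimuli and integrating over $t$, the number of increments is within $O(1/d)$ of the law $((1-s)s^n)_{n\ge0}$, for $u=1/100+10z$.

With probability $1-O(1/d)$, the clock $(i,2)$ does not ring in that period, and $(i,3)$ rings after each increment, before the next one and before the present time. The potential is then the number of increments modulo $3$. This proves (\ref{Psi}).

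The function $\Psi$ is increasing, $\Psi(1/50)\le4\cdot10^{-4}$ and $\Psi(1)=1/7$. For large $d$, each of the bounds $z\le10^{-3}$ and $z\ge1/10$ thus passes from the children to the parent. By the same computation, the leaves satisfy the first bound, and they satisfy the second if their stimulus rate is raised to $1$. This change at the leaves does not affect the proof of part 2 of Proposition \ref{P1}. Letting the depth tend to infinity, we obtain two invariant laws that differ at the root.

\section{Proof of Theorem \ref{T2}}\label{proof2}

Part 1 is Proposition \ref{P2}. Consider the network of Section \ref{network} restricted to $F_n$. By Proposition \ref{P1} it has a unique invariant law, and we work with the stationary process. Fix a stage, use its time unit, and put $W=[-T,0]$. Let $\mathcal S$ be the event that the input has no point in $W$, and $\mathcal A$ the event that it has a point in $[-2,-1]$.

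\begin{lem}\label{gate}
There is an absolute constant $C$ such that each of the following events has probability at most $\epsilon_L=C/L$.
\begin{enumerate}
\item $\mathcal A$ occurs and the output has a point in $[-1/2,0]$.
\item $\mathcal S$ occurs and the output has no point in $[-\tau,0]$.
\item (For the root stage.) Either $\mathcal S$ occurs and $\xi_0^{[F_n]}(o)>0$, or $\mathcal A$ occurs and $\xi^{[F_n]}_0(o)=0$.
\end{enumerate}
\end{lem}

We first deduce the theorem. For a stage of depth $n-l$, write $s_l=P(\mathcal S^c)$ and $v_l=P(\mathcal A^c)$. The deepest stages have no input, so $s_0=0$. The outputs of the two children of a stage are stationary, and they are independent by Proposition \ref{P1}. In the time unit of the children, the intervals that define $\mathcal A$ and $\mathcal S$ for the parent have lengths $\tau$ and $\tau T\le1/2$. Parts 1 and 2 of the lemma therefore give
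\[
s_{l+1}\le2(v_l+\epsilon_L),\qquad v_{l+1}\le(s_l+\epsilon_L)^2 .
\]
If $25\epsilon_L\le1$, induction gives $s_l\le4\epsilon_L$ for even $l$ and $v_l\le\epsilon_L$ for odd $l$. By part 3 of the lemma, $P(\xi^{[F_n]}(o)=0)$ is at least $1-5\epsilon_L$ for even $n$ and at most $2\epsilon_L$ for odd $n$. This proves part 2 of the theorem. By Proposition \ref{P1}, limit points along even and odd $n$ exist and are invariant. They are different, which proves part 3.

It remains to prove Lemma \ref{gate}. We begin by showing that the actual input rate is far smaller than its maximal value $B^*$.

\begin{lem}\label{rate}
The input of every stage has mean rate $y\le10L^{39}$.
\end{lem}

\begin{proof}
The deepest stages have $y=0$. Suppose that the bound holds for a stage. Each of its counters receives increments at mean rate at most $N+y+1\le2N$. A counter needs $K$ increments between two spikes, so it spikes at mean rate at most $2N/K$.

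Between two spikes of a detector there is either a spike of one of its $2L$ counters, or a run of $2L$ stimuli with no ring of its leak clock in between. Such runs occur at mean rate at most $2^{1-2L}H\le LN/K$. So a detector spikes at mean rate at most $5LN/K$. The input of the parent stage, in the time unit of the parent, has mean rate at most $2\tau J\cdot5LN/K=10L^{39}$.
\end{proof}

We build the process on $W$ from its state at time $-T$ and from the clocks after that time. The input is then independent of these clocks of the stage. A \textit{tick} is a spike of a ticker. A \textit{beat} is a time in $W$ that is either a point of the input or a ring of the firing clock of some ticker of the stage. A module is \textit{awake} if the firing clock of its source rings in $[-3L^6,0]$. We say that a neuron \textit{leaks} whenever its leak clock rings. Let $\Omega_0$ be the event that all of the following hold in the stage.
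\begin{itemize}
\item[(a)] Every clock of rate $\nu>0$ rings in every open subinterval of $W$ of length $L/\nu$.
\item[(b)] Every ticker and every detector receives fewer than $L$ stimuli in any subinterval of $W$ in which it does not leak.
\item[(c)] In $W$, no relay or counter receives a stimulus, and no firing clock of a source rings twice.
\item[(d)] No counter of an awake module leaks in $[-3L^6,0]$.
\item[(e)] The input has fewer than $K$ points in $W$.
\item[(f)] Any two beats are more than $\delta=L^2/H$ apart.
\end{itemize}

\begin{lem}\label{good}
$P(\Omega_0^c)=O(1/L)$.
\end{lem}

\begin{proof}
A given clock violates (a) with probability at most $(1+\nu T)e^{-L}$. Tickers and detectors have equal stimulus and leak rates, so a given one violates (b) with probability at most $HT2^{1-L}$. There are $O(JN)$ clocks, with rates at most $L^7H$. Hence (a) or (b) fails with probability at most $L^{O(1)}N^32^{-L}=L^{O(1)}/N$.

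Condition (c) fails with probability at most $3LJ\cdot L^{-56}T+J(L^{-36}T)^2=4/L$. Condition (d) fails with probability at most $J\cdot3L^{-30}\cdot2L\cdot3L^{-9}=18/L$. By Lemma \ref{rate}, (e) fails with probability at most $yT/K\le10/L$.

For (f), we bound the mean number of pairs of beats at distance at most $\delta$. Pairs of ticker rings contribute at most $T(JN)^2\delta=1/L$. By independence, mixed pairs contribute at most $2TyJN\delta$. After an input point, further input points occur at conditional rate at most $B^*$, so pairs of input points contribute at most $TyB^*\delta$. The last two terms are at most $L^{O(1)}/N$.
\end{proof}

\begin{lem}\label{determ}
On $\Omega_0$ the following hold in every module.
\begin{enumerate}
\item A tick at time $t\in[-T/2,0]$ is preceded by a spike of the source in $(t-2L^6,t)$.
\item A counter spikes at time $t\in[-T/2,0]$ only if a beat in $(t-1/(LH),t)$ brought its potential to $K$, and it spikes at most once for each beat.
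\item Suppose that the module is awake, and let $t$ be its $n$-th tick in $[-3L^6,0]$. A sheltered counter reaches $K$ at time $t$ if and only if $K$ divides $n$. An exposed counter does so if and only if $K$ divides $n+z$, where $z$ is the number of input points between its last leak and $t$. That leak lies in $(-T/2,-3L^6)$.
\end{enumerate}
\end{lem}

\begin{proof}
By (a), a ticker that spikes at time $t$ leaked in $(t-L^6,t)$. By (b), it has received a relay spike since its last leak, at some time $t'$. The firing clock of that relay also rang in $(t'-L^5,t')$, which left its potential at zero. By (c), only a spike of the source can have raised it again. This proves part 1.

By (c), counters receive increments only at beats. By (a), the firing clock of a counter rings in every subinterval of $W$ of length $1/(LH)$, and it leaves the potential below $K$. Since $1/(LH)<\delta$, part 2 follows from (f). It also follows that no increment is lost. After a leak in $W$, the potential just before each beat is the number of increments since the last leak, reduced modulo $K$.

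By part 1 and (c), an awake module has no tick in $[-T/2,-3L^6]$. By (a) and (d), the last leak of each of its counters before time $0$ lies in $(-T/2,-3L^6)$. So the numbers of increments since that leak, up to and including time $t$, are $n$ and $n+z$ respectively. This proves part 3.
\end{proof}

\noindent\textbf{Proof of part 1 of Lemma \ref{gate}.}
Suppose that $\Omega_0\cap\mathcal A$ occurs, and fix a module. We claim that a beat in $(-1,0]$ brings at most $L$ of its counters to $K$. An input point affects only the $L$ exposed counters. The only other beats that affect these counters are the ticks of the module. If the beat is such a tick, the module is awake by part 1 of Lemma \ref{determ}. In part 3 of that lemma, every exposed counter has $1\le z\le K-1$, by $\mathcal A$ and (e). So an exposed and a sheltered counter cannot both reach $K$, and the claim holds.

Let $t\in[-1/2,0]$. By (a), the detector last leaked in $(t-L/H,t)$. By part 2 of Lemma \ref{determ}, the counter spikes it has received since then come from beats in an interval of length $L/H+1/(LH)<\delta$. There is at most one such beat, so there are at most $L$ such spikes. By (b), it has also received fewer than $L$ stimuli. Its potential is below $2L$, and it does not spike at time $t$. Lemma \ref{good} completes the proof. \hfill$\bullet$

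\medskip
\noindent\textbf{Proof of part 2 of Lemma \ref{gate}.}
We first find a module whose burst covers $[-\tau,0]$. In each module, let $\sigma$ be the first ring of the firing clock of the source after $-2L^5$. Let $\sigma'$ be the first time by which the firing clocks of all the relays have rung after $\sigma$. Call the module \textit{timely} if its source has positive potential at time $-2L^5$ and $\sigma'\in[-2,-1]$.

The source has positive potential with probability $1/2$, because its two rates are equal. This event, $\sigma$ and $\sigma'-\sigma$ are independent. The density of $\sigma$ is at least $L^{-36}/2$ on $[-2L^5,0]$, and $P(\sigma'-\sigma\le L^5)\ge1-Le^{-L}\ge1/2$. So a module is timely with probability at least $L^{-36}/8$. The sources are independent by Proposition \ref{P1}, so these events are independent for different modules. With probability at least $1-e^{-L/8}$ some module is timely. We choose the first one in a fixed order. It is awake.

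Call a ticker of this module \textit{ready} if
\begin{itemize}
\item it receives no stimulus in $[-3L^5,0]$,
\item its last leak before time $0$ lies in $[-3L^5,-2L^5]$, and
\item the first ring of its firing clock after $-2$ lies in $[-\tau,-\tau/2]$.
\end{itemize}
The choice of the module is independent of the ticker clocks. So the tickers are ready independently, each with probability at least $c\tau$, where $c>0$ is absolute. Since $N\tau=KL$, Chebyshev's inequality shows that at least $K$ of them are ready with probability $1-O(1/L)$.

On $\Omega_0$, the only spike of the source in $W$ is at time $\sigma$. By (a) and (c), each relay then spikes exactly once in $[-3L^5,0]$, at a time in $(\sigma,\sigma']$. After its last leak, a ready ticker therefore first reaches its threshold $L$ at time $\sigma'\in[-2,-1]$, and it spikes in $[-\tau,-\tau/2]$. Thus this interval contains at least $K$ ticks of the module.

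Let $b$ be the first tick of the module in $[-\tau,-\tau/2]$ whose rank among its ticks in $[-3L^6,0]$ is a multiple of $K$. We have shown that $b$ exists with probability $1-O(1/L)$. It is a function of the initial state and of the clocks of the sources, relays and tickers. Hence the probability that $b$ exists and the detector leaks in $[b,b+2/(LH)]$ is at most $2/L$.

Suppose that $b$ exists, that there is no such leak, and that $\Omega_0\cap\mathcal S$ occurs. By part 3 of Lemma \ref{determ}, with $z=0$, all $2L$ counters reach $K$ at time $b$. By (a), they all spike before $b+1/(LH)$. Unless the detector has already spiked after $b$, its potential is then at least $2L$. By (a), its firing clock rings within a further time $1/(LH)$. In either case the output has a point in $[b,b+2/(LH)]\subset[-\tau,0]$. \hfill$\bullet$

\medskip
\noindent\textbf{Proof of part 3 of Lemma \ref{gate}.}
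With probability $1-O(1/L)$, the event $\Omega_0$ occurs, the firing clock of the source in the module of $o$ does not ring in $W$, and $o$ does not leak in $[-2,0]$. By Lemma \ref{determ}, that module then has no tick in $[-T/2,0]$. By (a), the last leak of $o$ lies in $(-T/2,-2)$. By (c) and (e), the potential of $o$ at time $0$ is the number of input points since that leak. This number is zero on $\mathcal S$ and positive on $\mathcal A$. \hfill$\bullet$

\end{document}
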